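# Weight Norm, Memory, and the Exact Complexity of Algorithmic Capture by Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidovich and Ringel say that a transformer *captures* a task if $O(\log T)$ fine-tuning samples carry it to instances of size $T$. They bound the complexity of captured tasks by $T^{3+\epsilon}$ in the kernel regime, and by $T^{2+\epsilon}$ under a convergence assumption. We prove that for feature-learning transformers of any width, trained with weight decay, the exact exponent is $1$.

The cause is a limit on memory. A fixed-depth softmax transformer with parameter norm $\rho$ is uniformly approximated by a recurrent network with $e^{O(\rho)}\operatorname{polylog}T$ bits of state, and the dependence on $\rho$ is optimal. This also determines what chain of thought can capture. With $O(b)$ samples, where $\log T\le b\le\log^2T$, and with reasoning interleaved with reading, the capturable tasks are exactly those solvable in one pass, polynomial time and space $2^{O(\sqrt b)}$, given polylogarithmic advice. All of polynomial time is therefore reached at $\Theta(\log^2T)$ samples and no earlier. We also prove non-capture of shortest path, minimum cut and context-free recognition, with no complexity-theoretic assumption.

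## 1 Introduction

Which algorithms can a transformer acquire on small instances and then transfer cheaply to large ones? Davidovich and Ringel [1] made this question precise by allowing $O(\log T)$ new samples to reach size $T$. They showed that a task captured by an infinitely wide transformer has a heuristic algorithm of roughly cubic cost in the lazy regime. Assuming fast convergence to the infinite-width limit, they obtained roughly quadratic cost in both the lazy and rich regimes.

Their work leaves three questions open. The quadratic bound is the cost of a forward pass, and no captured task is shown to need it. Shortest path and minimum cut satisfy the bound, yet are not captured in their experiments. Finally, they ask for bounds that cover chain of thought (CoT) and reinforcement learning with verifiable rewards (RLVR).

We answer these questions for training with weight decay. With a fixed decay constant, $P$ samples pay for a squared parameter norm of $O(P)$. This bounds the *sum* of the singular values of each query–key matrix. A singular value of order $\log T$ lets a head pick out one marked token among $T$. To address any one of $T$ locations, a head uses about $\log T$ such singular values. We show that no width, and no fixed depth, avoids this cost.

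| Adaptation budget $b$ | Inference time without CoT | Memory | Captured with interleaved CoT |
|---|---|---|---|
| $\log T$ | $Te^{O(\sqrt{\log T})}$, and $\Omega(T)$ is attained | $e^{\Theta(\sqrt{\log T})}$ | one pass, space $e^{O(\sqrt{\log T})}$ |
| $\log T\le b=o(\log^2T)$ | $T^{1+o(1)}$ | $e^{\Theta(\sqrt b)}$ | one pass, space $e^{O(\sqrt b)}$ |
| $\log^2T$ | polynomial | $T^{\Theta(1)}$ | all of polynomial time |

*Table 1: Results for weight-decayed transformers of fixed depth and arbitrary width. The algorithms are heuristic, run in polynomial time and receive polylogarithmic advice.*

Our contributions are the following.

- **Norm Determines Memory:** Every transformer of norm $\rho$ is uniformly close to a linear-attention recurrent network with $e^{O(\rho)}\operatorname{polylog}T$ bits of state (Theorem 4.2).
- **The Exact Capture Exponent:** Captured tasks have almost-linear heuristic complexity (Corollary 4.3). The time exponent and the memory bound are both attained (Proposition 4.4).
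- **A Characterization for CoT and RLVR:** We identify the capturable tasks for every budget between $\log T$ and $\log^2T$ (Theorem 4.5).
- **Unconditional Non-Capture:** We prove lower bounds for the three kinds of task that fail in the experiments of [1] (Theorem 4.6). They extend to infinite-width training that stays near a random initialization (Proposition 4.8).

## 2 Related Work

**Wide Networks and Weight Decay.** Vaintrob and Hänni [2] compress mean-field Bayesian fully connected networks to polynomial width. Our width reduction uses the older tools of neuron sampling [3] and singular value truncation [4]. Width reduction alone leaves the $T^2$ cost of attention intact. Kobayashi et al. [5] showed that weight decay acts on query–key matrices as a nuclear-norm penalty. We determine the computational effect of that penalty.

**Fast and Streaming Attention.** Polynomial approximation of the exponential gives fast attention when the scores or the dimension are small [6, 7]. A feature expansion turns causal attention into a recurrence [8]. Memory bounds are known in terms of the dimension and the query and key norms [9, 10], or when the keys form few clusters [11].

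In our setting the dimension is unbounded and scores reach $C\log T$. For dimension and scores of order $\log T$, even coarse approximation needs nearly quadratic time under SETH [12]. Our new step is to use the whole spectrum, with a separate multiplicative approximation at each scale. The hard instances of [12] have nuclear norm $\Theta(\log^2T)$, which is where our bound stops being almost linear.

**Communication Lower Bounds.** Earlier arguments bound the product of width and precision [13, 14], so they give nothing at infinite width. Index lookup separates transformers from recurrent networks [15]. Our results show that any polynomial memory separation of this kind needs squared norm $\Omega(\log^2T)$. Our constructions use nearly orthogonal addresses as in [15], logarithmic score scaling [16], and the standard induction circuit [17].

**Chain of Thought.** Transformers with polynomial CoT express polynomial time [18]. Li and Wang [19] equate space with the length of the context window. We borrow their idea of simulating a machine by attending at a fixed lag. Zubić et al. [20] equate state-space models with interleaved CoT and streaming algorithms. In [19, 20] the architecture limits memory. Here both width and window are unrestricted, and the limit comes from training.

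## 3 Problem Formulation and Main Definitions

### 3.1 Combinatorial Task

A task is a map $g$ together with a distribution $\mu_T$ on instances of each size $T$. An instance $X$ is a sequence of $T$ symbols, embedded as tokens $x_1,\dots,x_T\in\mathbb R^d$ with Euclidean norm $|x_a|\le1$. The token $x_a$ may be any measurable function of the $a$-th symbol, the position $a$ and the size $T$.

The network outputs a vector $f(X)$ of dimension at most $d$, which a fixed decoder turns into an outcome. Fix a margin $\gamma\in(0,1]$. The network *solves* $X$ if every vector within $\gamma$ of $f(X)$ decodes to $g(X)$. In [1], predictions lie within $\Delta/3$ of the target and recovery is possible within $\Delta/2$, which corresponds to $\gamma=\Delta/6$. Our constructions decode by the largest coordinate.

Statements about running time or work space assume an *efficient* embedding. This means that $d\le\operatorname{polylog}T$, and that tokens and the decoder can be computed to $m$ bits in time $\operatorname{poly}(m,\log T)$ from $\operatorname{polylog}T$ bits of advice. Our communication bounds do not need this.

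### 3.2 Transformer Setting

We use the pre-norm residual architecture, scaled so that normalized states lie in the unit ball. Put $\operatorname{LN}(z)=z/\sqrt{1+|z|^2}$ and start from $z_a=W_Ex_a$. Each of $L$ blocks sets $u_a=\operatorname{LN}(z_a)$ and applies

$$
z_a\leftarrow z_a+\sum_{h=1}^H N_h\sum_c A^h_{ac}u_c,\qquad A^h_{ac}\propto\exp\big(u_a^\top M_hu_c-\lambda_h|a-c|\big),\tag{1}
$$

$$
z_a\leftarrow z_a+W_2\operatorname{ReLU}\big(W_1\operatorname{LN}(z_a)+\beta\big).\tag{2}
$$

Here $M_h=W_Q^{h\top}W_K^h$ and $N_h=W_O^hW_V^h$. The index $c$ runs over $c\le a$ for a causal mask, and over all positions otherwise. The fixed slopes $\lambda_h\in\{0,1,\frac12,\frac14,\dots\}$ allow ALiBi position biases [21]. The output at position $a$ is $W_U\operatorname{LN}(z_a)$, and $f(X)$ is the output at the last position.

The depth is fixed. The model dimension, head dimension, number of heads and MLP width are arbitrary. Our bounds are uniform in all four, so they also constrain pointwise infinite-width limits.

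Let $\|\theta\|$ be the Euclidean norm of all trainable parameters. We write $\|\cdot\|_*$ for the nuclear norm and $\sigma_i$ for the $i$-th singular value. If $\|\theta\|^2\le B$, then $\|UV\|_*\le\|U\|_F\|V\|_F$ gives

$$
\sum_h\|M_h\|_*\le B,\qquad\sum_h\|N_h\|_*\le B,\qquad\sigma_i(M_h)\le B/i.\tag{3}
$$

### 3.3 Task Capture and EPTHS

Training has an initial stage with $P_0$ samples and a fine-tuning stage with $P$ samples. Each stage has an objective

$$
J(\theta)=\sum_\nu\ell_\nu(\theta)+\kappa\|\theta-\theta_{\rm ref}\|^2,\qquad 0\le\ell_\nu\le1,\tag{4}
$$

with $\kappa>0$ independent of $T$. The reference point is $0$ in the first stage. In the second it is either $0$ or the result of the first. A summed loss with a fixed ridge is also the normalization behind the kernel predictor $(K+\kappa I)^{-1}y$ in [1].

We call a protocol *weight-decayed* if each stage ends with $J$ at most the number of samples seen so far. This holds for every minimizer, and for every optimizer that does at least as well as $\theta_{\rm ref}$. It implies

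$$
\|\theta\|^2\le4(P_0+P)/\kappa.\tag{5}
$$

Our upper bounds use nothing else about training.

**Definition 3.1 (Capture with budget $b$).** A task is captured with budget $b(T)$ if, for every $\delta>0$, there are an architecture, a weight-decayed protocol and constants $P_0,C_0,T_0$ with the following property. For every $T\ge T_0$, after fine-tuning on at most $C_0b(T)$ samples of size at most $T$, the network solves $X\sim\mu_T$ with probability at least $1-\delta$. Widths may depend on $T$, but depth and margin may not.

For $b=\log T$ this is the notion of [1], except that we write $\log T$ for $\log(T/T_0)$ and let the architecture depend on $\delta$. Both changes strengthen the upper bounds. As in [1], the training randomness is fixed. In our positive results, with probability at least $1-\delta$ over the samples, the guarantee holds for all $T\ge T_0$ at once.

A task has an *efficient polynomial-time heuristic scheme* (EPTHS) of complexity $O(T^k)$ if, for every $\delta$, it is solved with probability $1-\delta$ in time $O_\delta(T^k)$ for large $T$ [1]. Preparing the trained model is not charged to inference. We account for it as advice.

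**Definition 3.2 (Chain of thought).** A causal transformer over a fixed finite vocabulary generates tokens greedily until it emits an outcome. It solves the instance if it emits $g(X)$ within a fixed polynomial number of steps, and every step has margin $\gamma$. In *prompt-first* mode the transcript begins with the instance. In *interleaved* mode it begins with a start token, and each generated READ token is replaced by the next input symbol, or by an end marker.

For RLVR we take $\ell_\nu$ in (4) to be the indicator that instance $\nu$ is not solved.

## 4 Theoretical Memory Inductive Bias

### 4.1 Recurrent Simulation

The first step approximates the softmax kernel with *relative* error. This matters because a single score can be as large as $B$.

**Lemma 4.1 (Multiscale features).** Fix $p\ge2$ and $R\ge0$. Let $B\ge1$, $N\ge2$ and $0<\eta\le\frac12$. Suppose $M$ has rank at most $N$ and $\sigma_i(M)\le R+(B/i)^{p/2}$. Then there are explicit polynomial maps $\varphi,\psi$ into $\mathbb R^F$, with

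$$
\log F=O\big(B^{p/(p+2)}+\log^3(N/\eta)\big),
$$

such that for all $|x|,|y|\le1$,

$$
e^{-\eta}\le\frac{\langle\varphi(x),\psi(y)\rangle}{\exp(x^\top My)}\le e^{\eta}.
$$

*(Proof in App. A.)*

By (3), the relevant case is $p=2$ and $R=0$. The leading term is then $\sqrt B$, which is the parameter norm.

**Theorem 4.2 (Norm determines memory).** Consider a depth-$L$ transformer of any width with $\|\theta\|\le\rho$, where $\rho\ge2$. Let $n\ge3$ and $0<\varepsilon\le1$. For a constant $C=C(L)$, put

$$
\mathsf S=\exp\big(C\rho+C\log^3(2/\varepsilon)\big)\,(\log n)^C.
$$

A deterministic algorithm with $(\rho d\log n/\varepsilon)^C$ bits of advice computes the outputs to within $\varepsilon$ on every input of length at most $n$. It has the following properties.

1. It runs in time $n\,\mathsf S\,d^C$.
2. For a causal mask, it reads the tokens once in order and produces each output on arrival. It keeps $\mathsf S$ bits between tokens and uses work space $\mathsf S\,d^C$.
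3. For either mask, two players holding a prefix and the remaining suffix can run it by exchanging $\mathsf S$ bits. For a causal mask, one message suffices.

*(Proof in App. B.)*

### 4.2 The Capture Exponent

**Corollary 4.3 (Almost-linear EPTHS).** Suppose $g$ is captured without CoT, with budget $b\ge\log T$. For every $\delta$, it can be solved with probability $1-\delta$ in time $Te^{O(\sqrt b)}$. If the transformer is causal, one pass and $e^{O(\sqrt b)}$ bits suffice. In particular, if $b=o(\log^2T)$, then $g$ has an EPTHS of complexity $O(T^{1+\epsilon})$ for every $\epsilon>0$.

*Proof.* By (5), $\rho=O(\sqrt b)$. Apply Theorem 4.2 with $n=T$ and $\varepsilon=\gamma$, and decode. The answer is correct whenever the network solves the instance. Polylogarithmic factors are absorbed because $b\ge\log T$. ∎

**Proposition 4.4 (Sharpness).**

1. The induction task of [1] is captured with budget $\log T$. Every algorithm that solves it with probability at least $\frac12$ reads $\Omega(T)$ tokens.
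2. For $\log T\le b\le\log^2T$, there is a table lookup task that a causal transformer captures with budget $b$ and that needs $2^{\Omega(\sqrt b)}$ bits in one pass. No causal transformer captures it with budget $o(b)$.

*(Proof in App. C.2.)*

### 4.3 Chain of Thought

Consider tasks with a finite input alphabet and finitely many outcomes. Let $\mathsf{Stream}(b)$ contain those for which, for every $\delta$, some deterministic Turing machine is correct with probability $1-\delta$ for all large $T$. The machine must read its input once from left to right, run in polynomial time and space $2^{O(\sqrt b)}$, and use $\operatorname{polylog}T$ bits of advice.

For $b=\log^2T$ the machine can store its input. Thus $\mathsf{Stream}(\log^2T)$ is all of heuristic polynomial time with this advice.

**Theorem 4.5 (Exact characterization).** Let $\log T\le b\le\log^2T$. A task is captured with interleaved CoT and budget $b$ if and only if it belongs to $\mathsf{Stream}(b)$. For the "if" direction, one block and verifiable rewards alone suffice.

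In prompt-first mode, "only if" holds for every such $b$, and "if" holds for $b=\log^2T$. *(Proof in App. C.3.)*

The learner in Proposition 4.4 and Theorem 4.5 does not depend on the task. It minimizes (4) over all integer weight vectors of the given architecture.

### 4.4 Tasks That Are Not Captured

The graph tasks of [1] use $T$ independent uniform points $y_1,\dots,y_T$ in $[-1,1]^q$, with $q$ fixed. Two points are joined when their distance is at most $r$. The source is $y_1$ and the target is $y_T$. SPP asks for their hop distance, with $\infty$ as a separate outcome. MinCut asks for the value of a minimum cut between them.

**Theorem 4.6 (Norm lower bounds).** Fix $c>0$. In each case below there is $\delta_0>0$ such that the stated bound holds for every depth-$L$ transformer that solves the task with probability at least $1-\delta_0$.

1. **Context-free recognition.** For a fixed grammar and an efficiently samplable distribution, $\|\theta\|^2=\Omega(\log^2T)$. This holds for either mask and every embedding.
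2. **MinCut and SPP.** Suppose $Tr^q=O(1)$, and source and target are connected with probability at least $c$. Then $\|\theta\|^2=\Omega(\log^2T)$ for a causal mask and every embedding.
3. **SPP from coordinates.** Suppose $r\le T^{-c}$, and the distance is finite and at least $2$ with probability at least $c$. If tokens are $O(1)$-Lipschitz functions of the points, then $\|\theta\|\ge T^{\Omega(1/L)}$ for either mask.

For causal networks, parts 1 and 2 also hold with prompt-first CoT. By (5), none of these tasks is captured in the stated setting with budget $o(\log^2T)$. *(Proof in App. D.)*

For $q\ge2$, the hypotheses of part 2 hold at any constant mean degree above the percolation threshold. Those of part 3 hold from there through the connectivity threshold [22]. The experiments of [1] use a causal network for MinCut and an unmasked one for SPP, matching these two parts.

Our grammar differs from theirs. Its language is recognizable in linear time, so no bound on the time exponent could exclude it.

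**Corollary 4.7 (A common adaptation cost).** Let $g\in\mathsf{Stream}(\log^2T)$. Suppose that, at some constant error under $\mu_T$, it needs $T^{\Omega(1)}$ bits of one-way communication from a prefix to the remaining suffix. Then in either CoT mode, $g$ is captured with budget $\log^2T$ and with no budget $o(\log^2T)$.

*Proof.* Theorem 4.5 gives capture. With budget $o(\log^2T)$, Theorem 4.2 simulates the transcript with $T^{o(1)}$ bits of state. The first player runs the simulation until the prefix is exhausted and then sends that state, a contradiction. ∎

### 4.5 Other Parametrizations

One may instead center the penalty in (4) at a nonzero initialization, so that (5) bounds the displacement. In the maximal-update parametrization [23] with a fixed number of heads, the initial matrices have bounded operator norm in our coordinates.

**Proposition 4.8 (Bounded initialization).** Suppose every weight matrix and bias has the form $W^0+\Delta W$, with $\|W^0\|_{\rm op}\le R$ for a constant $R$, and $\sum\|\Delta W\|_F^2\le\rho^2$.

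1. If all widths and $H$ are at most $N$, Theorem 4.2 holds with an extra factor $e^{O(\log^3N)}$ in $\mathsf S$ and $N^{O(1)}$ in the advice.
2. If $H$ is fixed, widths are arbitrary and symbols come from a finite set $\Gamma$, then Theorem 4.2(3) holds with $\mathsf S\log(2|\Gamma|)$ bits, for a randomized protocol with failure probability $1/n$.

Constants may depend on $R$, and in part 2 on $H$. *(Proof in App. E.)*

The convergence assumption of [1] is used there to reduce to $N=\operatorname{polylog}T$. At that width, part 1 again gives exponent $1$. Part 2 needs no convergence assumption. It extends Theorem 4.6 to the displacement at any width, provided that in Theorem 4.6(2) each token depends on $\operatorname{polylog}T$ bits of its point.

**Remark 4.9 (Trainable gains).** Penalized normalization gains, or further linear maps before the heads, make $M_h$ a product of $p>2$ matrices. Then $\sigma_i(M_h)\le(pB/i)^{p/2}$. Apart from Lemma 4.1, App. B needs only polynomial bounds in $B$. Theorem 4.2 therefore holds with $B^{p/(p+2)}$ in place of $\rho$ in $\mathsf S$. A logarithmic budget still gives time $T^{1+o(1)}$ and memory $T^{o(1)}$.

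## 5 Discussion

Under weight decay, a logarithmic budget pays for correcting attention dilution, but not for random access to a long context. Every task captured by a causal transformer can be solved by a recurrent network with subpolynomial state, even when CoT is allowed. A budget of $\log^2T$ pays for random access, and with CoT it pays for every polynomial-time algorithm.

The hypotheses limit the scope of these conclusions. The upper bounds need fixed depth, a fixed ridge and a margin at every decoding step. They do not cover stochastic decoding, rotary encodings, Langevin posteriors, or scalings in which the penalty on a head vanishes as $H\to\infty$. The matching positive results use exact minimization, and we do not claim that gradient descent finds these solutions. Finally, the results are asymptotic and do not predict the finite-size curves in [1].

## A Multiscale Features

*Proof of Lemma 4.1.* In singular vector coordinates, $x^\top My=\sum_{i\le N}\sigma_i\bar x_i\bar y_i$ with $|\bar x|,|\bar y|\le1$. Let $J=\lceil\log_2(N+1)\rceil$. For $0\le j<J$, put

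$$
t_j=\sum_{2^j\le i<2^{j+1}}\sigma_i\bar x_i\bar y_i.
$$

By Cauchy–Schwarz, $|t_j|\le s_j:=R+(B/2^j)^{p/2}$.

**Approximation.** Let $E_m$ be the degree-$m$ Taylor polynomial of the exponential. Suppose $|t|\le s$ and $m+1\ge8s+\zeta$ with $\zeta\ge0$. Taylor's theorem and $e/8<1/e$ give

$$
|e^{-t}E_m(t)-1|\le e^{2s}\Big(\frac{es}{m+1}\Big)^{m+1}\le e^{2s-(m+1)}\le e^{-\zeta}.
$$

Set $m_j=\lfloor8(B/2^j)^{p/2}\rfloor$ and $\tau=\lceil8R+\log(2J/\eta)\rceil$. Then $E_{m_j+\tau}(t_j)$ approximates $e^{t_j}$ with relative error at most $\eta/(2J)$. Hence

$$
\Pi(x,y)=\prod_{j<J}E_{m_j+\tau}(t_j)
$$

is positive and satisfies $|\log\Pi(x,y)-x^\top My|\le\eta$.

Expanding gives $\Pi=\sum_\alpha(\sigma^\alpha/\alpha!)\,\bar x^\alpha\bar y^\alpha$. The sum runs over multi-indices whose degree in block $j$ is at most $m_j+\tau$, for every $j$. Take $\varphi_\alpha(x)=\sigma^\alpha\bar x^\alpha/\alpha!$ and $\psi_\alpha(y)=\bar y^\alpha$.

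**Counting.** Block $j$ has at most $k=2^j\le N$ variables. A monomial of degree at most $m_j+\tau$ factors into one of degree at most $m_j$ and one of degree at most $\tau$. The block therefore contributes at most $\binom{k+m_j}{k}(N+1)^\tau$ choices. The factors $(N+1)^\tau$ add $O(\log^3(N/\eta))$ to $\log F$ in total.

Put $\vartheta=1/(p+2)$. For integers $1\le a\le a'$,

$$
\log\binom{a+a'}{a}\le a\log\frac{2ea'}{a}\le C_p\,a^{1-\vartheta}(a')^{\vartheta}.
$$

Let $k_*=B^{p/(p+2)}$, so that $m_j\le8k_*(k_*/k)^{p/2}$. Then

$$
\log\binom{k+m_j}{k}\le C_p\min\big(k^{1-\vartheta}m_j^{\vartheta},\,k^{\vartheta}m_j^{1-\vartheta}\big)\le8C_pk_*\min\Big(\frac k{k_*},\frac{k_*}k\Big)^{1/2}.
$$

The last step uses the first term when $k\le k_*$ and the second when $k>k_*$. Summing over $k=2^j$ gives two geometric series, with total $O(k_*)$. ∎

## B Recurrent Simulation

Put $B=\rho^2$. We measure a sequence of states by $\max_a|z_a|$.

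### B.1 Error Propagation

The entries of the softmax Jacobian have absolute sum at most $2$. Hence

$$
\|\operatorname{softmax}(s)-\operatorname{softmax}(s')\|_1\le2\|s-s'\|_\infty.\tag{6}
$$

**Lemma B.1.** View the network as a composition of $2L+2$ maps: the embedding, the sublayers and the readout. Every consecutive composition of them is $\Lambda$-Lipschitz, where $\Lambda=B(12B^3)^L$.

*Proof.* The map $\operatorname{LN}$ is $1$-Lipschitz and takes values in the unit ball. If each $u_a$ moves by at most $\xi$, each score moves by at most $2B\xi$. By (6), each head average moves by at most $(1+4B)\xi$. By (3), sublayer (1) has Lipschitz constant at most $1+B(1+4B)\le6B^2$. Sublayer (2) has constant at most $2B$. The embedding and readout each have constant at most $\sqrt B$. ∎

Suppose each map is replaced by one within $O(B\eta)$ of it, on the states that the new network reaches. By telescoping, the output changes by $O(L\Lambda B\eta)$. We fix $\eta=\varepsilon B^{-O(L)}$ so that this is at most $\varepsilon$.

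### B.2 Proof of Theorem 4.2

Each of the following steps changes each map by $O(B\eta)$.

**Step 1: Heads.** Delete the singular values of each $M_h$ that are at most $\eta$. Replace slopes below $\eta/n$ by zero. Scores change by at most $2\eta$, so (3) and (6) bound the error by $4B\eta$.

At most $B/\eta$ singular values survive in a layer. Heads that now have $M_h=0$ and equal slopes have identical attention weights. Merge them by adding their matrices $N_h$, which preserves (3). The number of heads left in a layer is at most

$$
H'=B/\eta+\log_2(n/\eta)+2.
$$

**Step 2: Model dimension.** Delete the singular values of each $N_h$ that are at most $\eta/H'$. The error is at most $\eta$, and the ranks in a layer now sum to at most $BH'/\eta$.

Also delete the singular values of $W_E$ and of each $W_2$ that are at most $\eta$. These matrices now have rank at most $B/\eta^2$. The errors are at most $\eta$ and $2\rho\eta$, respectively.

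All states now lie in the sum $E$ of the ranges of these matrices, and $\operatorname{LN}$ preserves $E$. Its dimension is $D=\operatorname{poly}(B/\eta,\log n)$. Restrict all matrices to $E$ and use an orthonormal basis of $E$. This does not change the function, and it increases no rank or norm.

**Step 3: Neurons.** Write an MLP as $\sum_i g_i$, where $g_i(u)=v_i\operatorname{ReLU}(w_i^\top u+\beta_i)$. Put $c_i=|v_i|(|w_i|+|\beta_i|)$ and $c=\sum_ic_i\le2B$. Draw $i$ with probability $c_i/c$. The random function $(c/c_i)g_i$ has the MLP as its mean. On the unit ball it is bounded by $c$ and is $c$-Lipschitz.

That ball has an $(\eta/c)$-net of size at most $(1+2c/\eta)^D$. Apply Hoeffding's inequality to each coordinate at each net point. It shows that some average of $\operatorname{poly}(D,B/\eta)$ draws is within $\eta$ of the MLP on the net, and hence within $3\eta$ on the ball. By homogeneity of ReLU, its weights can be taken of size $O(B)$.

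**Step 4: Recurrence.** Apply Lemma 4.1 to each $M_h$, with $p=2$, $R=0$ and $N=\lceil B/\eta\rceil$. Replacing the exponential by $\Pi$ changes each score by at most $\eta$. Since $\log^3\rho=O(\rho)$,

$$
\log F=O\big(\rho+\log^3(2/\varepsilon)\big).
$$

For a head with slope $\lambda$, define $Z_a\in\mathbb R^{F\times(D+1)}$ by

$$
Z_0=0,\qquad Z_a=e^{-\lambda}Z_{a-1}+\psi(u_a)\,(u_a^\top,1).\tag{7}
$$

The first $D$ entries of $\varphi(u_a)^\top Z_a$ form the numerator of the causal head average. The last entry is its denominator. Without a mask, we add the contribution of $c>a$, computed by the same recurrence from the right.

**Step 5: Precision.** Entries of $Z_a$ are at most $n$ in absolute value. The coefficients $\sigma^\alpha/\alpha!$ sum to at most $e^{\sum_i\sigma_i}\le e^B$. Every denominator is at least $e^{-B-\eta}$, because all its terms are positive and the term $c=a$ has no decay. Rounding errors in (7) accumulate at most additively, since $e^{-\lambda}\le1$. Words of $\operatorname{poly}(B/\eta,\log n)$ bits therefore evaluate each sublayer to within $\eta$.

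**Resources.** The advice lists the reduced weights, with each $M_h$ in singular value form. The features are computed from these by the formulas of App. A. The matrices $Z_a$ of all heads and layers, together with a position counter, occupy $F\cdot\operatorname{poly}(B/\eta,\log n)\le\mathsf S$ bits. The work per token is polynomial in this quantity and in $d$. After enlarging $C$, this proves parts 1 and 2.

For part 3, each player embeds their own tokens. Layer by layer, they exchange the forward and backward matrices at the cut. With a causal mask only the forward matrices are needed, and they can all be sent at once. ∎

## C Captured Tasks

### C.1 Learning from the Budget

The following is an Occam argument [24]. Integer weights avoid an extra logarithmic factor.

**Lemma C.1.** Fix $\delta$ and $K$, and let $b\ge\log T$. Suppose that, for all large $T$, an architecture has at most $Kb$ parameters. Suppose also that some integer vector $\theta^*$ with $\|\theta^*\|^2\le Kb$ fails with probability at most $\delta/4$ under $\mu_T$.

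Draw $P=\lceil C_0b\rceil$ samples from $\mu_T$. Let $\hat\theta$ minimize the number of unsolved samples plus $\kappa\|\theta\|^2$ over integer vectors. For suitable $C_0$ and $T_0$, with probability at least $1-\delta$, the network $\hat\theta$ fails with probability at most $\delta$ for every $T\ge T_0$.

*Proof.* We have $J(\hat\theta)\le J(0)\le P$. So the protocol, with an empty first stage, is weight-decayed, and $\|\hat\theta\|^2\le P/\kappa$. Put $t=\kappa b/P$. The number of integer vectors in this ball is at most

$$
e^{tP/\kappa}\Big(\sum_{j\in\mathbb Z}e^{-tj^2}\Big)^{Kb}\le e^b\big(1+\sqrt{\pi/t}\big)^{Kb}=e^{O(b\log C_0)}.
$$

For each of them, the empirical and true failure rates differ by more than $\delta/4$ with probability at most $2e^{-\delta^2P/8}$. For large $C_0$, the union bound is at most $e^{-2b}\le T^{-2}$, and $\theta^*$ lies in the ball. Outside this event, $J(\hat\theta)\le J(\theta^*)$ bounds the true failure rate by $3\delta/4+\kappa K/C_0\le\delta$. Finally, sum $T^{-2}$ over $T\ge T_0$. ∎

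We use the following addresses. By the Gilbert–Varshamov bound, there is a binary linear code of dimension $k$, length $m=O(k)$ and distance at least $m/4$. It gives $2^k$ unit vectors $\chi(i)\in\{\pm m^{-1/2}\}^m$ with $\langle\chi(i),\chi(j)\rangle\le\frac12$ for $i\ne j$. Its generator matrix takes $O(k^2)$ bits of advice.

In all constructions $|x_a|=1$ and $W_E$ is a coordinate inclusion, so $u_a=x_a/\sqrt2$ in the first block. A *register* is a group of coordinates. Each head and each MLP writes to a fresh register, and unspecified weights are zero. States stay bounded, so $\operatorname{LN}$ rescales them by factors bounded away from zero. The readout is a large constant integer times the last register, which turns any constant gap into margin $\gamma$.

### C.2 Proof of Proposition 4.4

**Induction.** In this task the symbols $w_a$ come from a vocabulary of size $1024$. A trigger occurs exactly twice: at a uniform position in the first half, and at the end. Given the trigger, the other symbols are independent, and each value has probability at most $2/1024$. The answer is the symbol after the first trigger.

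Use one-hot tokens. In the first block, a head with slope $1$ and $M=0$ writes $p_a/\sqrt2$, where $p_a$ is the exponentially weighted distribution of $w_1,\dots,w_a$. Position $a-1$ has weight at least $e^{-1}(1-e^{-1})>0.23$. All earlier positions together have weight at most $e^{-2}<0.14$.

For each symbol $v$, take a neuron whose input, before rescaling by $\operatorname{LN}$, is

$$
8\,p_a(v)/\sqrt2-1-8\cdot\mathbf 1[w_a=v].
$$

The constant $1$ is the sum of the one-hot coordinates, so the weights are integers. This input exceeds $0.3$ if $w_{a-1}=v\ne w_a$, and is negative otherwise.

In the second block, use slope $0$. Let the query be $t$ times the symbol register, and the key $t$ times the register written by these neurons. At the last position, the score is $\Omega(t^2)$ on the position after the first trigger and zero elsewhere. An integer $t=O(\sqrt{\log T})$ gives that position weight at least $1-1/T$. The head copies its symbol.

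There are $O(1)$ parameters and $\|\theta\|^2=O(\log T)$, so Lemma C.1 gives capture.

An algorithm that reads $m$ positions meets the first trigger or its successor with probability $O(m/T)$. To see this, compare with its run on the sequence before the first trigger is planted. It therefore succeeds with probability at most $O(m/T)+2/1024$.

**Lookup.** Let $k=\lfloor\sqrt b\rfloor$. For large $T$ we have $2^k\le T/2$. Draw a uniform table $h:\mathbb Z_{2^k}\to\{0,1\}$. For $a<T$, the $a$-th symbol is $(i,h(i))$ with $i=a\bmod2^k$. The last symbol is a uniform address $j$, and the answer is $h(j)$.

Embed table symbols as $(\chi(i),e_{h(i)},0)/\sqrt2$ and the last symbol as $(0,0,\chi(j))$. Use one head of slope $0$, whose query is $t$ times the third register and whose key is $t$ times the first.

Put $\omega=t^2/\sqrt8$. At least $T/2^{k+1}$ positions carry address $j$ and have score $\omega$. All others have score at most $\omega/2$. An integer $t=O(\sqrt k)$ therefore puts weight $0.99$ on the matching positions. The head copies the second register. Both the number of parameters and $\|\theta\|^2$ are $O(k^2)$, so Lemma C.1 applies.

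By Fano's inequality, a summary of the table from which $h(j)$ is recovered with error $\delta<\frac12$ has at least $(1-H_2(\delta))2^k$ bits, where $H_2$ is binary entropy. With budget $o(b)$, Theorem 4.2(3) would give a summary of $2^{o(k)}$ bits. ∎

### C.3 Proof of Theorem 4.5

**Only if.** By (5), $\rho=O(\sqrt b)$. Apply Theorem 4.2(2) with $\varepsilon=\gamma$ and with $n=\operatorname{poly}(T)$ bounding the transcript length. Feed each decoded token back to the algorithm, and read input symbols when the mode requires it. On a solved instance, induction on the steps shows that this reproduces the transcript. It uses polynomial time, space $2^{O(\sqrt b)}$ and polylogarithmic advice.

**If.** Take a machine for $g$ with error $\delta/4$. We may assume it has one work tape, which initially holds the advice. We may also assume that it receives the next input symbol by entering a request state. Choose a power of two $s=2^{O(\sqrt b)}$ such that it uses at most $s-1$ cells.

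*The transcript.* The transcript consists of rows of $s$ tokens. A row lists the $s-1$ cells of one configuration, with the state attached to the scanned cell, and ends with a slot. Each cell token also carries a copy of the latest slot, and a bit recording whether its row so far contains a request state. At the slot, the model emits READ if this bit is set and a blank otherwise. After a cell with a halting state, it emits the outcome.

Position $a$ receives a mark $\pi_a$ from a finite set. The mark says whether position $a+1$ is a first cell, an inner cell, a last cell or a slot. In the first row it also gives that cell's initial content. The first cell serves as the start token. Marks do not depend on the instance.

Every later cell is determined by the three nearest cells of the previous row and by the latest slot. So the token generated at position $a$ is given by a fixed finite rule

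$$
G\big(\pi_a,\,w_a,\,(w_{a-\tau})_{\tau\in I(\pi_a)}\big),\qquad I(\pi_a)\subseteq\{s-2,s-1,s\}.\tag{8}
$$

Every lag $\tau\in I(\pi_a)$ satisfies $\tau<a$.

For prompt-first mode with $b=\log^2T$, take a polynomial $s>T$ and a one-tape machine without request states. The instance forms the first $T$ cells of the first row. The marks supply the rest of that row, including the advice and the head. Rule (8) has the same form.

*Attention.* Take addresses $\chi$ for $\mathbb Z_{8s}$ and embed

$$
x_a=\tfrac1{\sqrt6}\big(e_{w_a},\,e_{\pi_a},\,\chi(a),\,\chi(a-s+2),\,\chi(a-s+1),\,\chi(a-s)\big).
$$

For each lag $\tau$, use a head of slope $1/s$. Its query is $t$ times the register $\chi(a-\tau)$, and its key is $t$ times the register $\chi(a)$. Put $\omega=t^2/12$.

Suppose $\tau<a$. Position $a-\tau$ has unnormalized weight at least $e^{\omega-1}$. Relative to it, earlier positions with the same address have total weight at most $\sum_{j\ge1}e^{-8j}<0.001$. All other positions together have unnormalized weight at most $(s+1)e^{\omega/2}$. An integer $t=O(\sqrt{\log s})$ therefore gives position $a-\tau$ attention weight at least $0.99$.

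The head copies the symbol register. It writes $p_\tau/\sqrt{12}$, where $p_\tau$ is a probability vector with $p_\tau(w_{a-\tau})\ge0.99$ whenever $\tau<a$.

*MLP.* For each argument $(\pi,w,(v_\tau)_{\tau\in I(\pi)})$ of $G$, take a neuron whose input, before rescaling, is

$$
\frac{\mathbf 1[w_a=w]}{\sqrt6}-\frac{4\cdot\mathbf 1[\pi_a\ne\pi]}{\sqrt6}-\frac4{\sqrt{12}}\sum_{\tau\in I(\pi)}\sum_{v\ne v_\tau}p_\tau(v).
$$

Its nonzero weights are $1$ and $-4$. For the true argument this input exceeds $0.37$. For every other argument it is at most $0$. Each neuron writes to the coordinate of the token prescribed by $G$. The network thus follows (8) with a constant gap at every step.

All weights are integers and all dimensions are $O(\log s)$. The query and key matrices have $O(\log s)$ nonzero entries, each of size $O(\sqrt{\log s})$. So both the number of parameters and $\|\theta\|^2$ are $O(\log^2s)=O(b)$. Lemma C.1 uses only whether each instance is solved, and it gives capture. ∎

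## D Non-Captured Tasks

*Proof of Theorem 4.6.* In parts 1 and 2 we apply Theorem 4.2(3) with $\varepsilon=\gamma$ and $n=\operatorname{poly}(T)$. With prompt-first CoT, the second player continues the simulation to the end of the transcript. In each case we show $\mathsf S=\Omega(T)$, which forces $\rho=\Omega(\log T)$.

### D.1 Context-free Recognition

Use the grammar

$$
A\to0A0\mid0A1\mid1A0\mid\#\mid\#\#.
$$

Take two binary strings of equal length. Write the first, then one or two $\#$ symbols, then the second reversed. The result is in the language exactly when the two strings have disjoint supports.

Razborov [25] proved the following. Draw two subsets of $[4l-1]$, each of size $l$. With probability $\frac34$ they are uniform among disjoint pairs, and otherwise they are uniform among pairs sharing one element. There is $\delta_0>0$ such that every deterministic protocol deciding disjointness with error at most $\delta_0$ uses $\Omega(l)$ bits.

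Take $l=\Theta(T)$, pad the indicator strings with zeros, and cut the input at the separator.

### D.2 MinCut and SPP with a Causal Mask

Both tasks determine whether source and target are connected. Normalize the cube to have volume $1$, and let $\alpha/T$ bound the volume of a ball of radius $r$.

The first player holds $Y=(y_1,\dots,y_{T-1})$. Let $\mathcal R(Y)$ be the set of target positions that would be connected to the source. Let $\mathcal V(Y)$ be the set of positions farther than $r$ from every point of $Y$. These two sets are disjoint.

Each message determines a set $G$ of target positions on which the second player answers "connected". There are at most $2^{\mathsf S}$ such sets. The set $G(Y)$ actually selected satisfies $\mathbb E\operatorname{vol}(G(Y)\,\triangle\,\mathcal R(Y))\le\delta_0$.

Put $\xi=ce^{-2\alpha}/8$ and $\delta_0=c\xi/4$. Since $\mathbb E\operatorname{vol}\mathcal R\ge c$, we have $\operatorname{vol}\mathcal R\ge c/2$ with probability at least $c/2$. By Markov's inequality, the symmetric difference has volume above $\xi$ with probability at most $c/4$. So with probability at least $c/4$, the set $G=G(Y)$ satisfies

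$$
\operatorname{vol}G\ge c/4,\qquad\operatorname{vol}(G\cap\mathcal V(Y))\le\xi.\tag{9}
$$

Now fix any set $G$ of volume at least $c/4$. For $T\ge2\alpha$,

$$
\mathbb E\operatorname{vol}(G\cap\mathcal V(Y))\ge\tfrac c4(1-\alpha/T)^T\ge2\xi.
$$

Moving one point changes this volume by at most $\alpha/T$. By McDiarmid's inequality, (9) holds for this $G$ with probability at most $e^{-2\xi^2T/\alpha^2}$. A union bound over messages gives $2^{\mathsf S}\ge\frac c4e^{2\xi^2T/\alpha^2}$, so $\mathsf S=\Omega(T)$.

### D.3 SPP from Coordinates

Fix $Y$, and let $D(y)$ be the hop distance when the target is at $y$. By Lemma B.1, the output is $\Lambda'$-Lipschitz in $y$, where $\Lambda'=O(\rho^{O(L)})$. Suppose $3r\Lambda'\le\gamma$.

Let $y$ be a solved position with $2\le D(y)<\infty$. Let $w$ be the node two steps before the target on a shortest path. Every position $y'$ within $r$ of $w$ has $D(y')\le D(y)-1$ and $|y'-y|\le3r$. The output at $y'$ is within $\gamma$ of the output at $y$, so it decodes to $D(y)$. Hence $y'$ is unsolved.

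Let $v$ be the volume of a ball of radius $r$. For $r\le1$, these positions $y'$ fill volume at least $2^{-q}v$ inside the cube. Counting pairs $(y,y')$ at distance at most $3r$ gives

$$
2^{-q}v\cdot\operatorname{vol}\{y\text{ solved}:2\le D(y)<\infty\}\le3^qv\cdot\operatorname{vol}\{y'\text{ unsolved}\}.
$$

Averaging over $Y$ yields $c\le(1+6^q)\delta_0$, which is false for small $\delta_0$. Therefore $\Lambda'>\gamma/(3r)\ge\gamma T^c/3$, and $\rho\ge T^{\Omega(1/L)}$. ∎

## E Bounded Initialization

*Proof of Proposition 4.8.* Put $B=\rho^2$. Every weight matrix has $\sigma_j\le R+\sqrt{B/j}$. The inequality $\sigma_{2j-1}(UV)\le\sigma_j(U)\sigma_j(V)$ gives

$$
\sigma_i(M_h)\le2R^2+4B/i.\tag{10}
$$

The proof of Lemma B.1 uses only operator norms. It now gives $\Lambda=O((HB)^{O(L)})$.

**Part 1.** Take $\eta=\varepsilon(NB)^{-O(L)}$ and skip Steps 1–3 of App. B.2. In Step 4, apply Lemma 4.1 with (10) and rank at most $N$. This gives $\log F=O(\rho+\log^3N+\log^3(2/\varepsilon))$. In Step 5, the singular values now sum to $O(NB)$, so the word length gains a factor polynomial in $N$. The rest is unchanged.

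**Part 2.** Take $\eta=\varepsilon B^{-O(L)}$. We use sensitivity sampling [26] and a standard consequence of McDiarmid's inequality. In any dimension, an average of $m$ independent vectors of norm at most $s$ is within $O(s\sqrt{\log(2/\zeta)/m})$ of its mean with probability $1-\zeta$.

*Short descriptions of states.* The players proceed layer by layer. In every head, each position replaces its attention distribution by the empirical distribution of $m=O(\eta^{-2}\log n)$ independent draws. A simulated state is then determined by a tree of at most $(1+Hm)^L$ pairs of a symbol and a position. Either player can rebuild the state from this tree, whatever the width. It remains to approximate attention across the cut.

*Total sensitivity.* Fix a head, and let the first player hold positions $c\le t$. For a query $|x|\le1$, define a distribution on these positions by

$$
p_c(x)\propto\exp\big(x^\top Mu_c-\lambda(t-c)\big).
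$$

Put $s_c=\max_xp_c(x)$, attained at $x_c$, and $s=\sum_cs_c$. We claim that $s=e^{O(\rho)}$.

By (10), keeping only the top $\lceil B\rceil$ singular values of $M$ changes scores by $O(1)$. Apply Lemma 4.1 to the truncated matrix with accuracy $\frac12$. This gives distributions $\tilde p(x)$ with $p_c(x)=O(\tilde p_c(x))$, all lying in a space of dimension $F=e^{O(\rho)}$.

The matrix $(\tilde p_{c'}(x_c))_{c,c'}$ is stochastic and has rank at most $F$. Its eigenvalues have modulus at most $1$, and at most $F$ of them are nonzero. Its trace is therefore at most $F$, which proves the claim.

*The message.* The first player draws $m'=O(s^2\eta^{-2}\log n)$ positions with probabilities $s_c/s$. For each, she sends its tree and the weight $s/(m's_c)$, to relative precision $\eta$.

For a fixed query, the resulting estimate of $\sum_cp_c(x)(u_c,1)$ is, before rounding, an unbiased average of vectors of norm at most $\sqrt2\,s$. So it recovers her contribution to the attention numerator and denominator, with error $O(\eta)$ times her contribution to the denominator. The second player combines this weighted sample with his own positions and makes his $m$ draws from the result. Without a mask, he sends a symmetric message.

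Condition on the earlier layers, which fixes all queries. With suitable constants, each head average has error $O(\eta)$ except with probability $1/(n^2LH)$. A union bound and the Lipschitz estimate give output error at most $\varepsilon$ with probability $1-1/n$. The total communication is $e^{O(\rho)}(\log n/\varepsilon)^{O(L)}\log(2|\Gamma|)$, as claimed.

For prompt-first CoT, apply this bound to the true transcript. On the event of success, every generated token is reproduced. Fixing the protocol's randomness by averaging then lets Apps. D.1 and D.2 apply, with $\delta_0$ halved. App. D.3 needs only the Lipschitz estimate. ∎
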